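\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb P}
\newcommand{\ep}{\mathbb E}
\newcommand{\KK}{\mathcal K}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\EE}{\mathcal E}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ee}{\mathrm e}
\newcommand{\Tm}{T_{\mathrm{mask}}}
\newcommand{\Te}{T^{\mathrm{elim}}}
\newcommand{\Tg}{T^{\mathrm{greedy}}}
\newcommand{\TDD}{T_{\mathrm{DD}}}
\newcommand{\TS}{T_{\mathrm{SCOMP}}}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\Var}{Var}

\title{A sharp threshold for greedy decoding of random designs in tropical group testing}
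\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tropical SCOMP, a greedy decoder proposed by Paligadu, Johnson and Aldridge for pooled tests that report the lowest defectivity level in the pool. Suppose that $K\simeq N^\alpha$ of $N$ items are defective, where $0<\alpha<1$, and that ties are broken by orderings independent of the data. For Bernoulli and near-constant column weight designs with $\Theta(K\ln N)$ tests, we find a sharp threshold for exact recovery, however the defectives are divided among the levels. Classical SCOMP is known to be asymptotically no better than the DD algorithm on the second design. In contrast, with $d$ equally populated levels and small $\alpha$, tropical SCOMP improves on tropical DD by a factor of order $\ln d$. Little more can be gained: for such levels and every $\alpha$, tropical SCOMP with a suitable design is within a factor $1+O(1/\ln d)$ of the best non-adaptive scheme. If no level holds more than a fraction $4^{-1/\alpha}$ of the defectives, it attains the asymptotically optimal number $K\ln K/(\ln2)^2$ of non-adaptive tests.
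\end{abstract}

\section{Introduction}

\subsection{Tropical group testing and greedy decoding}

In group testing we look for $K$ defective items among $N$ by testing $T$ pools. The tropical model of Wang, Gabrys and Vardy \cite{wang} gives each defective item a level, representing its cycle threshold in a PCR test, and each pool returns the lowest level that it contains. The task is to recover every item's level. A short survey is given in \cite[Section 5.10.2]{survey}.

Paligadu, Johnson and Aldridge \cite{pja} studied non-adaptive tropical testing with vanishing error probability. They extended to this model the classical COMP, DD and SCOMP decoders (see \cite{abj}). For a fixed number $d$ of levels and an optimised Bernoulli design, their best guarantee is that tropical DD succeeds with about
\begin{equation}\label{eq:old}
\ee K\max\{\ln K,\ \ln(N/K)\}
\end{equation}
tests. They also proved that the first term is necessary on such designs. When $K\simeq N^\alpha$ with $\alpha<1/2$, this leaves a gap of a factor $(1-\alpha)/\alpha$. Moreover \eqref{eq:old} does not involve $d$, so these results show no first-order benefit from observing the levels.

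SCOMP completes the DD estimate by greedy set cover. It was the best decoder in the simulations of \cite{pja}, but the only guarantee given for it was the one inherited from DD. There was reason to expect no more. As recalled in \cite{pja}, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1} proved that classical SCOMP has the same threshold as DD. Their theorem, which is the closest earlier result to ours, concerns the near-constant column weight design of \cite{jas}. The analysis of that design in the tropical model was left open in \cite{pja}.

Several other ideas are related to ours. Joly and Mallein \cite{joly}, and Wang \emph{et al.}\ \cite{wang}, identify a defective item by matching the outcomes of its different pools. Our comparison of one defective with all the non-defectives is similar to separate decoding of items, analysed in the classical case by Scarlett and Cevher \cite{sc}. Franco-Vivo \cite{fv} compares classical SCOMP with a weighted variant through the moments of their scores. In the classical model, the optimal number of non-adaptive tests is attained by a spatially coupled design with a specially built decoder \cite{cghl2}.

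\subsection{Our contributions}

Our main result is the exact first-order threshold of tropical SCOMP. It holds for $K\simeq N^\alpha$, on both the Bernoulli and the near-constant column weight design with $\Theta(K\ln N)$ tests, when ties are broken by orderings independent of the data. The number and sizes of the levels are arbitrary. In Theorems \ref{thm:ach} and \ref{thm:conv} we show that the error probability falls from $1-o(1)$ to $o(1)$ at
\begin{equation}\label{eq:headline}
\TS=\max\Big\{\Tm,\ \max_{1\le r\le d}\min\{\Te_r,\Tg_r\}\Big\}.
\end{equation}
The three terms are given explicitly in Definition \ref{def:thresholds}. Informally, $\Tm$ tests stop any defective from being concealed by the others. Level $r$ can then be decoded either by elimination, which takes $\Te_r$ tests, or by greedy selection, which takes $\Tg_r$ tests.

Tropical DD can only use elimination, and Theorem \ref{thm:dd} shows that \eqref{eq:old} is its true threshold. Greedy selection becomes cheaper as the levels become smaller. With $d\ge2$ equally populated levels, on the Bernoulli design that gives \eqref{eq:old}, the threshold of SCOMP is at most
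\begin{equation}\label{eq:new}
\ee K\max\Big\{\ln K,\ \frac{\ln N}{\ln d}\Big\}.
\end{equation}
On the near-constant column weight design, the equality of thresholds proved in \cite{cghl1} fails for small $\alpha$ as soon as the defectives are divided in fixed positive proportions among two or more levels.

We then compare SCOMP with all non-adaptive designs and decoders. For $d$ equally populated levels, none has vanishing error probability with asymptotically fewer than
\[
\Big(1-\frac1d\Big)\frac{\ee K\ln(N/K)}{\ee+\ln d}
\]
tests. So, as $\alpha\to0$, the largest factor by which \eqref{eq:old} can be improved is $\ln d+O(1)$, and SCOMP gains at least $\ln d$. Theorem \ref{thm:opt} extends this to every $\alpha$: with a suitable near-constant column weight design, SCOMP is within a factor $\frac d{d-1}(1+5/\ln d)$ of optimal. For arbitrary levels of size at most $4^{-1/\alpha}K$, it is exactly optimal to first order. The lower bounds used in this comparison adapt known methods, and the new ingredient is the analysis of the greedy process.

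The paper is organised as follows. Section \ref{sec:notation} sets up the model and the designs, and Section \ref{sec:algo} describes the algorithms. Section \ref{sec:dd} treats tropical DD. Section \ref{sec:ach} proves achievability for tropical SCOMP, and Section \ref{sec:conv} gives the converse results.

\section{Notation and test designs}\label{sec:notation}

Item $i$ has level $U_i\in\{1,\dots,d,\infty\}$, where $\infty$ means non-defective. We write $\KK_r$ for the set of items of level $r$, write $\KK_{\le r}=\KK_1\cup\dots\cup\KK_r$, and put $\KK=\KK_{\le d}$. The sizes $K_r=|\KK_r|\ge1$ are prescribed, with sum $K$, and $\vc U$ is uniform among vectors with these level counts. The design is independent of $\vc U$. The outcome $Y_t$ of test $t$ is the minimum level of its items, or $\infty$ if it is empty.

Throughout, $N\to\infty$ and $K\simeq N^\alpha$ for a fixed $\alpha\in(0,1)$, where $\simeq$ means that the ratio tends to $1$. Unless stated otherwise, $d$ and the $K_r$ may depend on $N$ in any way. We write `whp' for `with probability tending to $1$', and $\delta\in(0,1)$ is always a constant. A decoder makes an error if its output differs from $\vc U$ in any coordinate.

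\begin{definition}
Fix $\nu>0$ and let $T=\Theta(K\ln N)$. Independently for each item, make $W$ uniform draws with replacement from the $T$ tests, and put the item in every test drawn. This set of tests is the item's \emph{column}. The two \emph{standard designs}, each with an associated function $\varphi$, are as follows.
\begin{enumerate}
\item In the \emph{Bernoulli design}, $W$ is Poisson with mean $L=-T\ln(1-\nu/K)$, and $\varphi(x)=x$.
\item In the \emph{near-constant column weight design}, $W=L=\lfloor\nu T/K\rfloor$, and $\varphi(x)=-\ln(1-x)$.
\end{enumerate}
\end{definition}

By Poisson thinning, the first design puts each item in each test independently with probability $\nu/K$, as usual. In both designs $L\simeq\nu T/K=\Theta(\ln N)$. If $X$ counts the draws of an item that land in a given set of $\zeta T$ tests, then
\begin{equation}\label{eq:pgf}
\ep\,y^X=\exp\big(-L\varphi((1-y)\zeta)\big)\quad(0<y\le1),\qquad \pr(X=0)=\ee^{-L\varphi(\zeta)}.
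\end{equation}

\begin{definition}\label{def:thresholds}
Put $\psi_0=1$, and for $1\le r\le d$ put
\[
\psi_r=\exp\Big(-\nu\,\frac{K_1+\dots+K_r}K\Big),\qquad
\gamma_r=\psi_{r-1}\ln\frac{\psi_{r-1}}{\psi_{r-1}-\psi_r}.
\]
In particular $\psi_d=\ee^{-\nu}$. Define
\[
\Tm=\frac{K\ln K}{\nu\varphi(\psi_d)},\qquad
\Te_r=\frac{K\ln(N/K)}{\nu\varphi(\psi_r)},\qquad
\Tg_r=\frac{K\ln N}{\nu\gamma_r}.
\]
Let $\TDD=\max\{\Tm,\Te_d\}$, and let $\TS$ be given by \eqref{eq:headline}.
\end{definition}

We state our lemmas in terms of $L$. For example, $T\ge(1+\delta)\Tg_r$ implies $L\gamma_r\ge(1+\delta/2)\ln N$ for large $N$, and we then rename $\delta$.

For $S\subseteq\KK$, let $\ZZ(S)$ be the set of tests containing no item of $S$. Thus $\ZZ_r:=\ZZ(\KK_{\le r})$ is the set of tests with outcome greater than $r$.

\begin{lemma}\label{lem:regular}
For a standard design, the following hold whp.
\begin{enumerate}
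\item[(a)] Every item makes at most $L^2$ draws, of which at most $\lceil2/\alpha\rceil$ repeat one of its earlier draws.
\item[(b)] Every $S\subseteq\KK$ satisfies $\big||\ZZ(S)|/T-\ee^{-\nu|S|/K}\big|\le(\ln N)^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Poisson tail bound gives $\pr(W>L^2)=N^{-\omega(1)}$. Given $W\le L^2$, the probability of at least $j$ repeats is at most $(L^4/T)^j=N^{-\alpha j+o(1)}$. A union bound over items proves (a).

For fixed $S$, the mean of $|\ZZ(S)|/T$ is $\ee^{-\nu|S|/K}+O(1/\ln N)$. In the Bernoulli design, $|\ZZ(S)|$ is binomial. In the other design, it is a function of at most $\nu T$ independent draws, each of which can change it by at most one. By the bounded differences inequality, (b) fails for $S$ with probability at most
\[
2\exp\big(-\Omega(T(\ln N)^{-2/3})\big)=2\exp\big(-\Omega(K(\ln N)^{1/3})\big).
\]
There are only $2^K$ sets $S$.
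\end{proof}

The next observation is the usual basis for decoder-independent converses (see \cite{cghl1,pja}).

\begin{lemma}\label{lem:posterior}
For any design, let $J$ be the number of vectors that have the prescribed level counts and give the same outcomes as $\vc U$. If $J\to\infty$ in probability, then the error probability of every decoder tends to $1$.
\end{lemma}

\begin{proof}
Given the design and outcomes, $\vc U$ is uniform on these $J$ vectors. So the success probability is at most $\ep(1/J)$.
\end{proof}

\section{Description of tropical algorithms}\label{sec:algo}

We recall the two decoders from \cite{pja}. Let $\mu_i$ be the largest outcome of a test containing $i$, with $\mu_i=1$ if there is no such test. Then $\mu_i\le U_i$. Write $\PD(r)=\{i:\mu_i=r\}$.

\emph{Tropical DD} assigns a finite level $r$ to item $i$ if some test with outcome $r$ has $i$ as its only $\PD(r)$ item. It declares all other items non-defective. Every test with outcome $r$ contains a member of $\KK_r\cap\PD(r)$, so every finite level assigned by DD is correct.

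\emph{Tropical SCOMP} begins with the DD estimate. A test with finite outcome $r$ is \emph{unexplained} if none of its items has been assigned level $r$. The \emph{score} of a $\PD(r)$ item is the number of unexplained tests with outcome $r$ that contain it. While such tests remain, SCOMP assigns level $r$ to a $\PD(r)$ item of largest score. Different levels involve disjoint sets of items and tests, so the order in which the levels are processed is immaterial. No finite assignment is ever revised.

\begin{remark}\label{rem:ties}
Two conventions apply throughout. First, the score counts only unexplained tests. The pseudocode in \cite[Section 3.5]{pja} refers to all tests with outcome $r$, but ours is the reading that gives classical SCOMP when $d=1$, as that paper intends.

Second, \cite{pja} permits arbitrary tie-breaking, whereas we assume that it is \emph{oblivious}. This means that the $n$th greedy step at level $r$ takes the first item of largest score in some ordering $\prec_{r,n}$ of the items, and that these orderings are independent of $\vc U$ and the design. Taking the lowest index and choosing uniformly at random are both oblivious.
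\end{remark}

\section{Analysis of tropical DD algorithm}\label{sec:dd}

We first show that the levels make no first-order difference to DD. The arguments follow the classical ones in \cite{abj,jas,cghl1}, but we need versions for individual levels in order to analyse SCOMP.

\begin{theorem}\label{thm:dd}
For a standard design, the error probability of tropical DD tends to $0$ if $T\ge(1+\delta)\TDD$, and tends to $1$ if $T\le(1-\delta)\TDD$.
\end{theorem}

For Bernoulli designs with fixed level proportions, the first half is \cite[Theorem 6.1]{pja}. The second half supplies the term missing from \cite[Theorem 7.1]{pja}.

\subsection{Private tests}

Call a test \emph{private} to $i\in\KK_r$ if it contains $i$ and no other member of $\KK_{\le r}$. An item with a private test has $\mu_i=U_i$.

\begin{lemma}\label{lem:private}
Consider a standard design.
\begin{enumerate}
\item[(a)] If $L\varphi(\psi_d)\ge(1+\delta)\ln K$, there is a constant $\eta>0$ such that whp every defective has at least $\eta L$ private tests.
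\item[(b)] If $L\varphi(\psi_d)\le(1-\delta)\ln K$, the error probability of every decoder tends to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix $i\in\KK$ and condition on the other columns. Suppose that $\KK\setminus\{i\}$ satisfies the estimate of Lemma \ref{lem:regular}(b), and let $X$ count the draws of $i$ in $\ZZ(\KK\setminus\{i\})$. By \eqref{eq:pgf},
\[
\pr(X\le2\eta L)\le y^{-2\eta L}\exp\big(-L\varphi((1-y)\psi_d)+o(L)\big).
\]
Choosing first $y$ and then $\eta$ small makes this at most $K^{-1-\delta/2}$. Take a union bound over $i$, and use Lemma \ref{lem:regular}(a) to discard repeated draws.

For (b), let $R$ consist of $\lfloor K/\ln N\rfloor$ defectives with the highest levels, and condition on the columns of $\KK\setminus R$. Whp $|\ZZ(\KK\setminus R)|=(\psi_d+o(1))T$. Each remaining item then avoids these tests independently, with probability at least $K^{-1+\delta/2}$. So whp they are avoided by some $i\in R$, and by a number of non-defectives that tends to infinity. Let $j$ be one of these non-defectives. Every test containing $i$ or $j$ contains a member of $\KK\setminus R$, whose level is at most $U_i$. Exchanging $U_i$ and $U_j$ therefore changes no outcome, and Lemma \ref{lem:posterior} applies.
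\end{proof}

\subsection{Eliminating non-defectives}

\begin{lemma}\label{lem:elim}
Consider a standard design and a level $r$, which may depend on $N$.
\begin{enumerate}
\item[(a)] If $L\varphi(\psi_d)\ge(1+\delta)\ln K$ and $L\varphi(\psi_r)\ge(1+\delta)\ln(N/K)$, then whp DD finds every item of $\KK_{\le r}$.
\item[(b)] If $\psi_r$ is bounded away from $1$ and $L\varphi(\psi_r)\le(1-\delta)\ln(N/K)$, then whp DD finds no item of $\KK_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\vc U$ and the defective columns, which we may assume satisfy Lemma \ref{lem:regular}(b).

For (a), we may also assume the conclusion of Lemma \ref{lem:private}(a). Choose a constant $\epsilon>0$ so small that
\[
L\varphi(\min\{\psi_r,1-\epsilon\})\ge(1+\delta/2)\ln(N/K).
\]
This is possible for both functions $\varphi$, since $L=\Theta(\ln N)$. Take $\ZZ'\subseteq\ZZ_r$ of size $\min\{|\ZZ_r|,\lfloor(1-\epsilon)T\rfloor\}$, and let $G$ be the set of non-defectives that avoid $\ZZ'$. It contains every non-defective in $\PD(s)$ for $s\le r$. By \eqref{eq:pgf}, $\ep|G|\le K(N/K)^{-\delta/3}$. By Markov's inequality and Lemma \ref{lem:regular}(a), whp the members of $G$ make at most $K(N/K)^{-\delta/4}$ draws in total.

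Given $G$ and the numbers of draws, these draws are independent and uniform on the complement of $\ZZ'$, which has size at least $\epsilon T$. They hit all the private tests of a given defective with probability at most
\[
\Big(\frac{K(N/K)^{-\delta/4}}{\epsilon T}\Big)^{\eta L}=N^{-\omega(1)}.
\]
So whp each $i\in\KK_s$ with $s\le r$ has a private test containing no member of $G$. Any other defective $i'$ in that test has $\mu_{i'}=U_{i'}>s$, so DD finds $i$.

For (b), a non-defective makes at least one draw and avoids $\ZZ_r$ with probability
\[
\ee^{-L(\varphi(\psi_r)+o(1))}-\pr(W=0)\ge(N/K)^{-1+\delta/2}.
\]
Whp at least $\frac12K(N/K)^{\delta/2}=TN^{\Omega(1)}$ non-defectives do so. Their first draws are independent and uniform on the tests with outcome at most $r$, so whp they cover all these tests. Every test with outcome $r$ then contains both a defective and a non-defective member of $\PD(r)$.
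\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
Achievability is Lemma \ref{lem:elim}(a) with $r=d$. For the converse, either $T\le(1-\delta)\Tm$ or $T\le(1-\delta)\Te_d$. Apply Lemma \ref{lem:private}(b) or Lemma \ref{lem:elim}(b) along the corresponding subsequence.
\end{proof}

\section{Analysis of tropical SCOMP algorithm: achievability}\label{sec:ach}

\begin{theorem}\label{thm:ach}
For a standard design with $T\ge(1+\delta)\TS$, the error probability of tropical SCOMP with oblivious tie-breaking tends to $0$.
\end{theorem}

\begin{remark}\label{rem:gain}
For $\nu\le1$ we have
\begin{equation}\label{eq:gamma}
\gamma_r=\psi_{r-1}\ln\frac1{1-\ee^{-\nu K_r/K}}\ge\ee^{-\nu}\ln\frac K{K_r},
\end{equation}
which gives \eqref{eq:new} on taking $\nu=1$. Also, for $a>q>0$, the quantity
\begin{equation}\label{eq:mono}
a\ln\frac a{a-q}=q+\frac{q^2}{2a}+\frac{q^3}{3a^2}+\cdots
\end{equation}
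is strictly decreasing in $a$. Hence $\gamma_r\ge-\ln(1-\psi_r)>\psi_r$, and the first inequality is strict for $r\ge2$.

Now fix $d$ and positive proportions $K_r/K$. It follows that $\min_r\gamma_r>\varphi(\psi_d)$, except for the near-constant column weight design with $d=1$. Outside that case, $\TS/\TDD$ has a limit below $1$ whenever
\[
\alpha<\min\Big\{\frac12,\ 1-\frac{\varphi(\psi_d)}{\min_r\gamma_r}\Big\}.
\]
In the exceptional case $\TS=\TDD$, in agreement with \cite{cghl1}.
\end{remark}

\begin{example}
Take $\alpha=1/4$, equally populated levels, and the near-constant column weight design with $\nu=\ln2$. In units of $K\ln N$, the thresholds are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\hline
$d$ & 1 & 5 & 10 & 20 & 100 & 256\\ \hline
tropical DD & 1.561 & 1.561 & 1.561 & 1.561 & 1.561 & 1.561\\
tropical SCOMP & 1.561 & 1.229 & 0.996 & 0.825 & 0.576 & 0.520\\ \hline
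\end{tabular}
\end{center}
In the same units, \eqref{eq:old} is $2.039$ and the classical counting bound $\log_2\binom NK$ is $1.082$. With ten levels, SCOMP thus uses fewer tests than any classical scheme, even an adaptive one. A finite-size gain of this kind was observed by simulation in \cite[Section 4]{pja}.
\end{example}

\subsection{Proof outline}

Suppose that SCOMP is working on level $r$, and that a fraction $a$ of the tests contain neither an item of lower level nor an item already assigned level $r$. Unless the level is nearly finished, some remaining defective has score at least about $aL$. A non-defective matches this score while avoiding $\ZZ_r$ with probability at most about $(1-\psi_r/a)^{aL}$. By \eqref{eq:mono}, the worst case is the first step, where $a=\psi_{r-1}$ and this probability is $\ee^{-L\gamma_r}$. Setting it equal to $1/N$ gives $\Tg_r$.

There are three difficulties. The last few defectives may have much lower scores. A union bound over all the greedy steps would cost a factor of $K$. Finally, the starting set supplied by DD depends on the non-defective columns that we wish to treat as independent of the run. Subsection \ref{sec:finding} deals with the first difficulty, and Subsection \ref{sec:intruding} with the other two.

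\subsection{Finding defectives}\label{sec:finding}

For the rest of this section, assume that $L\varphi(\psi_d)\ge(1+\delta)\ln K$. Let $\EE$ be the event that Lemma \ref{lem:regular}(b) holds, and that every defective has at least $\eta L$ private tests and makes at most $L^2$ draws. This event holds whp, and depends only on $\vc U$ and the defective columns. On $\EE$, the defective members of $\PD(r)$ are exactly the items of $\KK_r$.

Fix a constant $\rho_0>1$ such that $\rho_0^{\eta L}\ge N^3$ for large $N$.

\begin{definition}
For $S\subseteq\KK_r$, let $\cA_r(S)$ be the set of tests with outcome $r$ that contain no item of $S$. For $S\subsetneq\KK_r$, let $m_r(S)$ be the largest number of these tests containing any one item of $\KK_r\setminus S$, and put
\[
\rho_r(S)=\min\Big\{\rho_0,\ 1+\frac{|\ZZ_r|}{|\cA_r(S)|}\Big\}.
\]
\end{definition}

The private tests of an item of $\KK_r\setminus S$ lie in $\cA_r(S)$. So on $\EE$ this set is non-empty, and $\eta L\le m_r(S)\le L^2$.

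\begin{lemma}\label{lem:score}
On $\EE$, for large $N$, every level with $L\gamma_r\ge(1+\delta)\ln N$ satisfies
\[
\epsilon_r:=\max_{S\subsetneq\KK_r}\rho_r(S)^{-m_r(S)}\le N^{-1-\delta/2}.
\]
All but $O(1)$ of these levels satisfy $\epsilon_r\le N^{-3}$.
\end{lemma}

\begin{proof}
If $\rho_r(S)=\rho_0$, then $\rho_r(S)^{m_r(S)}\ge\rho_0^{\eta L}\ge N^3$. Otherwise
\begin{equation}\label{eq:large}
|\cA_r(S)|\ge|\ZZ_r|/\rho_0\ge(\ee^{-\nu}-o(1))T/\rho_0 .
\end{equation}
Tests with different outcomes are distinct, so \eqref{eq:large} can hold at only $O(1)$ levels. This proves the second claim.

Suppose now that $\rho_r(S)<\rho_0$. Put $S^+=\KK_{\le r-1}\cup S$ and $a=\ee^{-\nu|S^+|/K}\le\psi_{r-1}$. All the estimates below are uniform in $r$ and $S$. Since $\cA_r(S)=\ZZ(S^+)\setminus\ZZ_r$, we have $|\cA_r(S)|=(a-\psi_r+o(1))T$. By \eqref{eq:large}, $a-\psi_r$ is bounded away from zero. Hence $|\KK_r\setminus S|=\Omega(K)$ and
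\[
\rho_r(S)=\frac a{a-\psi_r}+o(1).
\]

Choose any $R\subseteq\KK_r\setminus S$ of size $n=\lceil K(\ln N)^{-1/6}\rceil$. The number of tests in $\cA_r(S)$ containing an item of $R$ is
\[
|\ZZ(S^+)|-|\ZZ(S^+\cup R)|\ge T\big(a(1-\ee^{-\nu n/K})-2(\ln N)^{-1/3}\big)=(1-o(1))\,naL.
\]
Some item of $R$ belongs to at least a fraction $1/n$ of these tests, so $m_r(S)\ge(a-o(1))L$. By \eqref{eq:mono},
\[
m_r(S)\ln\rho_r(S)\ge\Big(a\ln\frac a{a-\psi_r}-o(1)\Big)L\ge(\gamma_r-o(1))L\ge(1+\delta/2)\ln N. \qedhere
\]
\end{proof}

\subsection{Intruding non-defectives}\label{sec:intruding}

The following bound is the same for both designs, which explains why $\Tg_r$ does not involve $\varphi$.

\begin{lemma}\label{lem:tilt}
Let $\cA\ne\emptyset$ and $\ZZ$ be disjoint sets of tests, and let $1\le\rho\le1+|\ZZ|/|\cA|$. Let $t_1,\dots,t_b$ be distinct tests, where $b\ge0$. The probability that a random column avoids $\ZZ$, contains at least $m$ tests of $\cA$, and contains all of $t_1,\dots,t_b$ is at most $\rho^{-m}(\rho L/T)^b$.
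\end{lemma}

\begin{proof}
Give weight $0$ to the tests in $\ZZ$, weight $\rho$ to those in $\cA$, and weight $1$ to the others. The average weight is at most $1$. Let $F$ be the product of the weights of the draws. Let $C$ be the number of ordered $b$-tuples of distinct draws whose values are $(t_1,\dots,t_b)$. On the event in question, $FC\ge\rho^m$. The draws are independent given $W$, so
\[
\ep(FC)\le\ep\big[W(W-1)\cdots(W-b+1)\big](\rho/T)^b\le(\rho L/T)^b.
\]
The result follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:noimpostor}
Condition on $\vc U$, the tie-breaking orderings, and defective columns for which $\EE$ holds. The probability that SCOMP assigns level $r$ to some non-defective is at most $NL^2\exp(\rho_0KL/T)\,\epsilon_r$.
\end{lemma}

\begin{proof}
For $D\subseteq\KK_r$, define the \emph{ideal run from $D$} by starting the greedy procedure at level $r$ from $D$, and allowing it to select only items of $\KK_r$. It uses the same orderings as SCOMP, so it is determined by the conditioning. Its states before termination form an increasing sequence of proper subsets of $\KK_r$. Call a state a \emph{checkpoint} if it is the first with its value of $m_r$. A run has at most $L^2$ checkpoints.

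Fix a non-defective $j$, and condition also on all columns other than that of $j$. Let $D^j\subseteq\KK_r$ be the set that DD would assign level $r$ if item $j$ were deleted. Deleting $j$ changes neither the outcomes nor the other $\mu_i$, so $D^j$ is now fixed. For each $i\in D^j$, fix a test $t_i$ with outcome $r$ in which $i$ is the only $\PD(r)$ item after the deletion. These tests are distinct. When $j$ is restored, DD returns $D^j\setminus B$ at level $r$ for some $B\subseteq D^j$, and
\begin{equation}\label{eq:block}
j\text{ belongs to test }t_i\text{ for every }i\in B.
\end{equation}

Suppose that $j$ is the first non-defective to be assigned level $r$. Until that step, SCOMP follows the ideal run from $D^j\setminus B$. So $j$ avoids $\ZZ_r$ and belongs to at least $m_r(S)$ tests of $\cA_r(S)$, for some state $S$ of this run. Moving back to the first state with the same value of $m_r$ only enlarges $\cA_r(S)$. We may therefore take $S$ to be a checkpoint.

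For each fixed $B$, the checkpoints do not depend on the column of $j$. Apply Lemma \ref{lem:tilt} to each of them, with $\rho=\rho_r(S)$ and the tests in \eqref{eq:block}. The probability that $j$ is the first non-defective assigned level $r$ is then at most
\[
\sum_{B\subseteq D^j}L^2\epsilon_r\Big(\frac{\rho_0L}T\Big)^{|B|}\le L^2\epsilon_r\Big(1+\frac{\rho_0L}T\Big)^K\le L^2\epsilon_r\exp(\rho_0KL/T).
\]
Average over the other non-defective columns and sum over $j$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
After decreasing $\delta$, we have $L\varphi(\psi_d)\ge(1+\delta)\ln K$, and each level satisfies
\[
L\varphi(\psi_r)\ge(1+\delta)\ln(N/K)\qquad\text{or}\qquad L\gamma_r\ge(1+\delta)\ln N.
\]
If any level satisfies the first inequality, apply Lemma \ref{lem:elim}(a) to the largest one. Whp DD finds all the items at these levels, and SCOMP adds nothing to them.

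For the other levels, Lemma \ref{lem:score} gives $\sum_r\epsilon_r=O(N^{-1-\delta/2})+KN^{-3}$ on $\EE$. Since $KL/T\to\nu$, Lemma \ref{lem:noimpostor} shows that whp no non-defective is selected at any of them. On $\EE$, every item assigned level $r$ then belongs to $\KK_r$. Each item of $\KK_r$ has a private test, which remains unexplained until that item is selected. So SCOMP selects all of $\KK_r$.
\end{proof}

\section{Converse results}\label{sec:conv}

We first show that Theorem \ref{thm:ach} is sharp. We then give lower bounds for arbitrary designs and compare them with $\TS$.

\begin{theorem}\label{thm:conv}
For a standard design with $T\le(1-\delta)\TS$, the error probability of tropical SCOMP with oblivious tie-breaking tends to $1$.
\end{theorem}

\subsection{Proof for tropical SCOMP}

A few defectives may have unusually high scores, but together they explain few tests. We show that a non-defective overtakes all the other defectives even when those tests are excluded.

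\begin{proof}[Proof of Theorem \ref{thm:conv}]
It suffices to show that every subsequence has a further subsequence along which SCOMP fails whp. If $T\le(1-\delta)\Tm$, use Lemma \ref{lem:private}(b). Otherwise, after decreasing $\delta$, there is a level $r=r(N)$ with
\begin{equation}\label{eq:both}
L\varphi(\psi_r)\le(1-\delta)\ln(N/K)\qquad\text{and}\qquad L\gamma_r\le(1-\delta)\ln N.
\end{equation}
As $L=\Theta(\ln N)$, the number $\gamma_r$ is bounded, which forces $K_r=\Omega(K)$. We may therefore assume that $\psi_{r-1}\to a$ and $\psi_r\to q$, with $0<q<a\le1$. By Lemma \ref{lem:elim}(b), whp the greedy procedure at level $r$ starts from the empty set.

\medskip\noindent
\emph{Case 1: the design is Bernoulli, or $a<1$.}
Fix a small $\epsilon>0$. Let $S$ be the set of items of $\KK_r$ that belong to more than $(a+\epsilon)L$ tests with outcome $r$. Whp $|\ZZ(\KK_{\le r-1})|=(a+o(1))T$. Given the columns of lower levels, the number of draws of an item of $\KK_r$ in this set then has mean $(a+o(1))L$ and variance at most $L$. The inequalities of Chebyshev and Markov give $|S|=o(K)$ whp. Since Lemma \ref{lem:regular}(b) is uniform over subsets, whp
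\[
|\cA_r(S)|=(a-q+o(1))T,\qquad|\ZZ_r|=(q+o(1))T.
\]

Condition on such defective columns, and put $y=a+2\epsilon$. By Stirling's formula, a non-defective avoids $\ZZ_r$ and makes exactly $\lceil yL\rceil$ draws in $\cA_r(S)$ with probability $\exp(-L(I(y)+o(1)))$, where
\[
I(y)=y\ln\frac y{a-q}+
\begin{cases}
a-y&\text{(Bernoulli)},\\[2pt]
(1-y)\ln\dfrac{1-y}{1-a}&\text{(near-constant column weight)}.
\end{cases}
\]
In the second case we take $\epsilon$ small enough that $y<1$. In both cases $I$ is continuous at $a$, and $I(a)=\lim\gamma_r$. By \eqref{eq:both}, for small $\epsilon$ the probability is at least $N^{-1+\delta/2}$. The non-defective columns are independent, so whp some non-defective $j$ has this property. It lies in $\PD(r)$ and, by Lemma \ref{lem:regular}(a), whp it belongs to more than $(a+\epsilon)L$ distinct tests of $\cA_r(S)$.

To explain $\cA_r(S)$, SCOMP must select an item outside $S$. Just before it first does so, all of $\cA_r(S)$ is unexplained. At that moment $j$ has a higher score than every item of $\KK_r\setminus S$. So the selected item is not in $\KK_r$, and SCOMP fails.

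\medskip\noindent
\emph{Case 2: the design has near-constant column weight and $a=1$.}
Here, as in \cite{cghl1}, the first greedy step fails. Let $Q$ be the set of items that belong to $L$ distinct tests, all with outcome $r$. These items lie in $\PD(r)$ and have the largest possible score. Whp a fraction $1-q+o(1)$ of the tests have outcome $r$. Each non-defective then lies in $Q$ independently, with probability
\[
(1-q+o(1))^L\ge(N/K)^{-1+\delta/2},
\]
by \eqref{eq:both}. Thus $|Q|/K\to\infty$ in probability.

Whp SCOMP begins by selecting the first member of $Q$ in $\prec_{r,1}$. The pairs consisting of an item's level and its column are exchangeable, and the ordering is independent of them. So the first member of $Q$ is defective with probability $\ep\big[|Q\cap\KK|/|Q|;\,Q\neq\emptyset\big]$, which tends to $0$.
\end{proof}

\subsection{Design-independent converse}

Write
\[
f(\nu)=-\nu\ln(1-\ee^{-\nu}),\qquad g(\nu)=\nu\ee^{-\nu},
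\]
with $f(0)=0$. For $d\ge2$ define
\begin{equation}\label{eq:clow}
c(\alpha,d)=\Big(1-\frac1d\Big)\min_{\ln2\le\nu\le1}\max\Big\{\frac\alpha{f(\nu)},\ \frac{1-\alpha}{1+g(\nu)\ln d}\Big\}.
\end{equation}

\begin{theorem}\label{thm:general}
Consider any sequence of non-adaptive designs with $T$ tests, and any decoders, which may know the level counts.
\begin{enumerate}
\item[(a)] For arbitrary level counts, if $T\le(1-\delta)K\ln K/(\ln2)^2$, then the error probability tends to $1$.
\item[(b)] Let $d\ge2$ be fixed and $K_r=K/d$ for all $r$. If the error probability tends to $0$, then $\liminf T/(K\ln N)\ge c(\alpha,d)$.
\end{enumerate}
\end{theorem}

Since $g\le1/\ee$, part (b) includes the lower bound stated in the introduction. For $d=1$, part (a) is contained in \cite[Theorem 1.1]{cghl2}.

\begin{proof}
By fixing the best realisation, we may assume that the design is deterministic. By passing to subsequences, we may assume that $T=O(K\ln N)$. Given a constant $\tau\in(0,1)$, Appendix \ref{sec:app} assigns a normalised size $\nu_t\ge0$ to each test and proves two facts.
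\begin{enumerate}
\item If $\sum_tf(\nu_t)\le(1-\delta)\tau K\ln K$, then the error probability tends to $1$ (Lemma \ref{lem:mask}).
\item Under the hypotheses of (b), with $\tau=1-1/d$, we have
$\sum_t(1+g(\nu_t)\ln d)\ge(\tau-o(1))K\ln(N/K)$ (Lemma \ref{lem:entropy}).
\end{enumerate}

Direct calculation gives
\[
f'(\nu)=-\ln(1-\ee^{-\nu})-\frac\nu{\ee^\nu-1},\qquad
f''(\nu)=\frac{\ee^\nu\big(\nu-2(1-\ee^{-\nu})\big)}{(\ee^\nu-1)^2}.
\]
So $f$ is concave on $[0,1]$ and $f'(\ln2)=0$. It decreases on $[1,\infty)$, because $-\ln(1-\ee^{-\nu})\le1/(\ee^\nu-1)$. Its maximum is therefore $f(\ln2)=(\ln2)^2$. Part (a) follows from the first fact, with $\tau=1-\delta/2$ and with $\delta/2$ in place of $\delta$.

For (b), note that $g$ is increasing and concave on $[0,1]$, and decreasing thereafter. Replacing $\nu_t$ by $\min\{\nu_t,1\}$ therefore decreases neither $f(\nu_t)$ nor $g(\nu_t)$. Let $\nu$ be the average of these truncated values. The two facts and Jensen's inequality give
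\[
Tf(\nu)\ge(\tau-o(1))K\ln K,\qquad T(1+g(\nu)\ln d)\ge(\tau-o(1))K\ln(N/K).
\]
If $\nu<\ln2$, both inequalities remain true with $\ln2$ in place of $\nu$. This proves (b).
\end{proof}

\subsection{Optimality of tropical SCOMP}

\begin{theorem}\label{thm:opt}
Consider tropical SCOMP with oblivious tie-breaking on the near-constant column weight design, for any $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\max_rK_r\le4^{-1/\alpha}K$, then the choice $\nu=\ln2$ gives
\[
\TS\simeq\frac{K\ln K}{(\ln2)^2}.
\]
This is asymptotically optimal among all non-adaptive designs and decoders.
\item[(b)] If $d\ge2$ is fixed and $K_r=K/d$ for all $r$, then a minimising $\nu$ in \eqref{eq:clow} gives
\[
\lim_{N\to\infty}\frac{\TS}{K\ln N}\le\frac d{d-1}\Big(1+\frac5{\ln d}\Big)\,c(\alpha,d).
\]
So SCOMP is within a factor $1+O(1/\ln d)$ of the non-adaptive optimum, uniformly in $\alpha$.
\end{enumerate}
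\end{theorem}

\begin{proof}
For this design, $\Tm=K\ln K/f(\nu)$. In (a), inequality \eqref{eq:gamma} gives $\gamma_r\ge(\ln2)/\alpha$. Hence $\Tg_r\le\alpha K\ln N/(\ln2)^2\simeq\Tm$ for every $r$, and optimality follows from Theorem \ref{thm:general}(a).

For (b), put $M=\frac d{d-1}c(\alpha,d)$. Then $\alpha\le Mf(\nu)$ and $1-\alpha\le M(1+g(\nu)\ln d)$. The first inequality gives $\Tm\le(M+o(1))K\ln N$. Adding the two gives $1\le M(1+f(\nu)+g(\nu)\ln d)$. So by \eqref{eq:gamma},
\[
\frac{\Tg_r}{K\ln N}\le\frac1{g(\nu)\ln d}\le M\Big(1+\frac{1+f(\nu)}{g(\nu)\ln d}\Big).
\]
On $[\ln2,1]$ we have $f\le(\ln2)^2$ and $g\ge(\ln2)/2$, so $(1+f)/g<5$.
\end{proof}

\section{Discussion}

We have found the thresholds of tropical DD and tropical SCOMP on the two standard designs. To first order, DD gains nothing from the levels. SCOMP gains because a defective item has many tests with the same outcome, which is unlikely for a non-defective when each level is small. In particular, if $\max_rK_r=o(K)$, then SCOMP on a near-constant column weight design is asymptotically optimal among non-adaptive schemes for every $\alpha$. For $\alpha<1/2$, DD on that design needs $(1-\alpha)/\alpha$ times as many tests.

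Some questions remain. Our analysis uses oblivious tie-breaking, and we do not know whether an adversary who sees the design can move the threshold by choosing among ties. We have not treated $K=N^{o(1)}$ or $K=\Theta(N)$. Finally, SCOMP relies on exact equality of outcomes, and it would be useful to know how much of its gain survives when cycle thresholds are measured with error.

\appendix

\section{Lemmas for the design-independent converse}\label{sec:app}

Fix $\tau\in(0,1)$ and a deterministic design with $T=O(K\ln N)$. Call a test \emph{small} if it contains at most $(N/K)\ln^2N$ items, and \emph{large} otherwise. Call an item \emph{light} if it belongs to at most $\ln^4N$ small tests, and \emph{heavy} otherwise. By double counting, there are $O(N/\ln N)$ heavy items. Let $w_t$ be the number of light items in test $t$ if it is small, and let $w_t=0$ if it is large. Put
\[
p=\tau K/N,\qquad\nu_t=pw_t.
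\]

The first lemma uses the positive correlation argument of M\'ezard and Toninelli \cite{mt} and Aldridge \cite{linear}, with degrees truncated as in \cite{cghl2}. We obtain concentration from a variance bound.

\begin{lemma}\label{lem:mask}
If $\sum_tf(\nu_t)\le(1-\delta)\tau K\ln K$, then the error probability of every decoder tends to $1$.
\end{lemma}

\begin{proof}
Generate $\vc U$ by ordering the items uniformly at random, giving level $1$ to the first $K_1$, level $2$ to the next $K_2$, and so on. Let $B$ be an initial segment of this ordering, whose length is an independent binomial variable with parameters $N$ and $p$. Then $B$ contains each item independently with probability $p$. Call a light item \emph{hidden} if every small test containing it also contains another light item that lies in $B$. Let $X$ be the number of hidden items.

Let $I$ be the set of light items that are not the only light item of any small test. At most $T$ light items are excluded, so $|I|\simeq N$. Increasing events are positively correlated by Harris's inequality, so $i\in I$ is hidden with probability at least $\prod_t(1-\ee^{-p(w_t-1)})$, where the product is over its small tests. For $w\ge2$, concavity gives $1-\ee^{-p(w-1)}\ge\frac{w-1}w(1-\ee^{-pw})$, and hence
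\[
-w\ln(1-\ee^{-p(w-1)})\le f(pw)/p+2.
\]
By Jensen's inequality, for large $N$,
\begin{equation}\label{eq:mean}
\ep X\ge|I|\exp\Big(-\frac1{|I|}\sum_t\Big(\frac{f(\nu_t)}p+2\Big)\Big)\ge\frac NK\,K^{\delta/2}.
\end{equation}

Let $X_j$ be the value of $X$ when $B$ is replaced by $B\setminus\{j\}$. It does not depend on whether $j\in B$, so the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\Var X\le\sum_j\ep(X-X_j)^2$. Only a light item $j$ can have any effect, and only on items that share a small test with it. Hence $0\le X-X_j\le(N/K)\ln^6N$. Each hidden item stops being hidden for at most one choice of $j$ per small test containing it, so $\sum_j(X-X_j)\le X\ln^4N$. Therefore
\[
\Var X\le\frac NK(\ln N)^{10}\,\ep X=o\big((\ep X)^2\big).
\]
The expected number of hidden items inside $B$ is $p\,\ep X=o(\ep X)$. So whp at least $\frac14\ep X$ hidden items lie outside $B$.

Whp we also have $|B|\le(1+\tau)K/2$, so that $B\subseteq\KK$. Since $T\ee^{-\tau\ln^2N}\to0$, whp every large test meets $B$. Condition on a set $B$ with all these properties. The other $\Omega(K)$ defectives form a uniform subset of its complement, so by \eqref{eq:mean} whp one of them, say $i$, is hidden. Each item outside $B$ is defective with probability at most $K/N$. So by Markov's inequality, whp at least half of the hidden items outside $B$ are non-defective.

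Let $j$ be any such non-defective. Every test containing $i$ or $j$ meets $B$, and all members of $B$ have level at most $U_i$. Exchanging $U_i$ and $U_j$ changes no outcome, and Lemma \ref{lem:posterior} completes the proof.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $d\ge2$ be fixed, $K_r=K/d$ for all $r$, and $\tau=1-1/d$. If some decoder has error probability tending to $0$, then
\[
\sum_t\big(1+g(\nu_t)\ln d\big)\ge(\tau-o(1))K\ln(N/K).
\]
\end{lemma}

\begin{proof}
We measure entropy $H$ in nats, and write $h$ for the binary entropy function. Let $V$ record the sets $\KK_1,\dots,\KK_{d-1}$ and the heavy members of $\KK_d$. The last of these has entropy at most $O(N/\ln N)\,h(K/(dN))=O(K)$. Thus
\[
H(\vc U\mid V)\ge\ln\binom{N-\tau K}{K/d}-O(K)=(1-o(1))\frac Kd\ln\frac NK.
\]
Fano's inequality gives $H(\vc U\mid\vc Y)=o(K\ln N)$.

Let $\xi_t$ be the indicator that test $t$ contains a light item of level $d$ and no item of lower level, and put $\pi_t=\ep\,\xi_t$. Together, $V$ and $\xi_t$ determine $Y_t$. Hence
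\begin{equation}\label{eq:fano}
\sum_th(\pi_t)\ge H(\vc Y\mid V)\ge H(\vc U\mid V)-H(\vc U\mid\vc Y)\ge(1-o(1))\frac Kd\ln\frac NK.
\end{equation}

For a small test, a union bound over its light items gives
\[
\pi_t\le w_t\frac K{dN}\,\ee^{-p(w_t-1)}=\ee^p\,\frac{g(\nu_t)}{d-1}.
\]
Comparison with the distribution $(1/d,1-1/d)$ gives $h(\pi)\le\pi\ln d+1/(d-1)$ for every $\pi$. Therefore
\[
h(\pi_t)\le\ee^p\,\frac{1+g(\nu_t)\ln d}{d-1}.
\]
For a large test $\pi_t\le\ee^{-\tau\ln^2N}$, so the same bound holds for large $N$. Substituting in \eqref{eq:fano} and using $p\to0$ proves the lemma.
\end{proof}

\end{document}
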